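# Copy-Optimal Agnostic Tomography of Stabilizer Product States

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the copy complexity of agnostic tomography for $n$-qubit stabilizer product states. If an unknown mixed state has fidelity at least $\tau$ with the class, then $\Theta(\log n/\tau+1/\varepsilon^2)$ copies are necessary and sufficient to find an $\varepsilon$-optimal member. Our algorithm attains this bound in time $\widetilde O(n/\varepsilon^2)\cdot\mathrm{poly}(1/\tau)$. The best previous algorithm took time quadratic in $n$, and both its time and its copy count were quasipolynomial in $1/\tau$.

We also remove the need for adaptivity. Nonadaptive single-copy Clifford measurements lose only a factor $\log(2/\tau)$ in the second term. With nonadaptive single-qubit measurements, the second term becomes $1/\varepsilon^4$ up to logarithmic factors. Uniformly random Pauli measurements achieve this rate in time nearly linear in $n$, and no other nonadaptive single-qubit measurements improve the exponent.

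## 1 Introduction

One of the easiest experiments on a quantum device is to measure every qubit in a random Pauli basis. The resulting data describe few-body observables well [HKP20]. They appear much less suited to finding the best simple approximation of the whole state. Fidelity involves all qubits at once, its usual unbiased estimator can have exponential variance, and there are exponentially many candidates.

We show that, for stabilizer product states, logarithmically many such measurements already reduce the search to a short list containing an exact optimum. What remains is to choose from the list, and we determine the cost of that choice in several measurement models.

### 1.1 Agnostic Tomography

Let $K=\{|0\rangle,|1\rangle,|+\rangle,|-\rangle,|i\rangle,|{-i}\rangle\}$. A string $x\in K^n$ specifies a stabilizer product state $|x\rangle$. For a mixed state $\rho$, write
$$F(x)=\langle x|\rho|x\rangle,\qquad \mathrm{OPT}=\max_{x\in K^n}F(x).$$

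**Definition 1.1** ([GIKL24a]). An *agnostic learner* for stabilizer product states receives copies of $\rho$ and describes a pure state $|\psi\rangle$ with $\langle\psi|\rho|\psi\rangle\ge\mathrm{OPT}-\varepsilon$. It is *proper* if its output is a stabilizer product state.

Under the promise $\mathrm{OPT}\ge\tau$, Grewal, Iyer, Kretschmer, and Liang [GIKL24a] gave a proper learner with runtime $n^{O(\log(2/\tau))}/\varepsilon^2$. They asked whether the runtime could be polynomial in $n$ and $1/\tau$. The strongest subsequent bound that we know is due to Chen, Gong, Ye, and Zhang [CGYZ24, Theorem 1.7]. They use
$$\log n\cdot(2/\tau)^{O(\log(2/\tau))}+O\big(\log^2(2/\tau)/\varepsilon^2\big)$$
copies and time $n^2(2/\tau)^{O(\log(2/\tau))}/\varepsilon^2$. Both algorithms are adaptive and make entangled measurements on pairs of copies.

### 1.2 Our Results

A learner is *nonadaptive* if it chooses all its measurements, possibly at random, before seeing any outcome. A *single-qubit* measurement is a tensor product of one-qubit POVMs.

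**Theorem 1.2.** Let $n\ge2$ and $0<\varepsilon\le\tau\le1$, and suppose $\mathrm{OPT}\ge\tau$. There are proper agnostic learners that succeed with probability at least $0.9$ and have the following costs.

| | Measurements | Copies | Time |
|---|---|---|---|
| (a) | Nonadaptive, random single-qubit Pauli | $O\left(\frac{\log n}{\tau}+\frac{\log(2/\tau)}{\varepsilon^4}\right)$ | $\widetilde O(n/\varepsilon^4)\,\tau^{-O(1)}$ |
| (b) | Nonadaptive, single-copy Clifford | $O\left(\frac{\log n}{\tau}+\frac{\log(2/\tau)}{\varepsilon^2}\right)$ | $\widetilde O(n/\varepsilon^2)\,\tau^{-O(1)}$ |
| (c) | Unrestricted | $O\left(\frac{\log n}{\tau}+\frac1{\varepsilon^2}\right)$ | $\widetilde O(n/\varepsilon^2)\,\tau^{-O(1)}$ |

The dependence of the runtime on $n$ is optimal up to logarithms, since the output has length $n$. The next theorem shows that the copy bound in (c) is optimal up to a constant, and that those in (a) and (b) are optimal up to powers of $\log(1/\varepsilon)$.

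**Theorem 1.3.** Let $n\ge8$, $\tau\le1/3$, and $\varepsilon\le\tau/8$. Consider an agnostic learner, possibly improper and computationally unbounded, that succeeds with probability at least $2/3$ whenever $\mathrm{OPT}\ge\tau$.

1. It uses $\Omega(\log n/\tau+1/\varepsilon^2)$ copies.
2. If it makes only nonadaptive single-qubit measurements, $\varepsilon$ is below an absolute constant, and $n\ge3\log^3(1/\varepsilon)$, then it also needs $\Omega\big(\varepsilon^{-4}/\log^3(1/\varepsilon)\big)$ copies.

Without a promise one can set $\tau=\varepsilon$, because every output is acceptable when $\mathrm{OPT}<\varepsilon$. The problem in Definition 1.1 therefore has copy complexity
$$\Theta\left(\frac{\log n}{\varepsilon}+\frac1{\varepsilon^2}\right),$$
and this is attained in time $\widetilde O(n)\cdot\mathrm{poly}(1/\varepsilon)$.

All three learners start with the same step.

**Theorem 1.4.** There is a deterministic classical algorithm that takes the outcomes of $M=O(\log(2n/\delta)/\tau)$ random Pauli measurements and outputs at most $(32/\tau)^{512}$ strings in time $\widetilde O(nM)\,\tau^{-512}$. If $x$ is any fixed maximizer of $F$ and $F(x)\ge\tau$, then the output contains $x$ with probability at least $1-\delta$.

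The constant $512$ is large and unoptimized, so these are asymptotic results. It enters the copy bounds only through constant factors. Appendix A extends Theorem 1.4 and the learners (a) and (c) to every fixed finite set of qudit states.

### 1.3 Main Ideas

We read each measurement outcome as an exclusion. For example, observing $|-\rangle$ on a qubit *excludes* the letter $|+\rangle$ there. Call a set of samples a *witness* for $x$ if it never excludes a letter of $x$, while at every position each of the other five letters is excluded with constant frequency.

The second requirement is essential. If $\rho=|0^n\rangle\langle0^n|$, replacing any $k$ zeros by $+$ gives fidelity $2^{-k}$, so the strings of fidelity at least $\tau$ are too numerous to list. None of these modified strings has a witness, because the letter $0$ is never excluded.

Our first step shows that a maximizer has a witness consisting of an $\Omega(\tau)$ fraction of the samples. Fix the measurement bases and project $|x\rangle$ onto outcomes that exclude too few competing letters. We express the projected vector as a combination of stabilizer product states whose coefficients have absolute sum at most $3/4$. None of these states has higher fidelity than $x$, so the other outcomes must carry probability at least $\tau/16$. A minimax argument then handles all positions and letters simultaneously.

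Our second step lists all strings with a large witness, in an arbitrary data set. We extend prefixes one position at a time, keeping a weight on each sample. The default extension is the least-excluded letter. If that letter is wrong, the samples excluding it contain a constant fraction of the witness, so the other branches increase the weights of those samples. A potential function bounds the number of live branches by $\mathrm{poly}(1/\tau)$. This bound is deterministic, so concentration is needed for only one string. That is why $O(\log n/\tau)$ copies suffice.

Finally, we choose from the list. A random Pauli measurement uses a candidate's own basis on a random third of the qubits. Estimating its fidelity is thus a population recovery problem with erasure probability $2/3$, which explains the exponent $4$.

### 1.4 Related Work

For general finite alphabets of separated states, [CGYZ24] and Bakshi et al. [BBK+24] give learners with quasipolynomial runtime. Bakshi et al. also show that learning over all product states is NP-hard at inverse-polynomial accuracy. Bao, Helsen, and Nguyen [BHN26] solve that larger problem in time $2^{\widetilde O(\varepsilon^{-8})}\mathrm{poly}(n)$.

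Polynomial-time *improper* learners can output a matrix product state [BBK+24] or, for pure inputs, a superposition of stabilizer states [ADGG26]. Single-qubit measurements have been used for inputs close to a product state [ADKL25] and for inputs that are sparse in a product basis [LJS26].

Several of our ingredients come from earlier work.

- Deriving anticoncentration from optimality appears, for Bell difference sampling, in [GIKL24b, CGYZ24].
- Prefix pruning goes back to Goldreich and Levin [GL89] and is used for product states in [BBK+24]. Our reweighting is a form of multiplicative weights [LW94].
- The exponent $4$ for classical lossy population recovery, and the complex-analytic method behind it, come from [MS13, DOS17, PSW17]. Flammia and O'Donnell [FO21] applied population recovery to Pauli channels.
- To choose from the list, we also use shallow classical shadows [HKP20, SHH24], the quantum OR test [HLM17], and Aaronson's reduction from search to that test [Aar18]. See [BO21] for sharper threshold search.

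The witness lemma and the decoder are the main new ingredients.

## 2 Preliminaries

Logarithms are natural unless a base is shown. Time counts elementary gates and classical operations. The notation $\widetilde O$ hides polylogarithmic factors in the parameters.

### 2.1 Probability

For a binary word $u$, let $|u|_0$ and $|u|_1$ count its zeros and ones. For an integer $q\ge1$, let $U_q$ be the set of words that satisfy $q|u|_1<|u|$ and have no proper prefix satisfying this inequality.

**Lemma 2.1.**

1. If $c_0,c_1\ge0$, $\theta>0$, and $c_0+c_1\theta^q\le\theta$, then $\sum_{u\in U_q}c_0^{|u|_0}c_1^{|u|_1}\le\theta$.
2. If $z\in\{0,1\}^m$ has no prefix in $U_q$ and $y_1\ge\dots\ge y_m\ge0$, then $\sum_jy_jz_j\ge\frac1q\sum_jy_j$.

*Proof.* Put $V(u)=c_0^{|u|_0}c_1^{|u|_1}\theta^{1+q|u|_1-|u|}$. The hypothesis gives $V(u0)+V(u1)\le V(u)$. Hence the sum of $V$ over any prefix-free set is at most its value $\theta$ on the empty word. The integer $q|u|_1-|u|$ decreases by at most one per symbol, so it equals $-1$ on $U_q$. This proves the first claim.

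For the second, set $y_{m+1}=0$. Then
$$\sum_jy_jz_j=\sum_k(y_k-y_{k+1})(z_1+\dots+z_k)\ge\sum_k(y_k-y_{k+1})\frac kq=\frac1q\sum_jy_j.\qquad\square$$

Write $D$ for relative entropy. A binary symmetric channel with flip probability $(1-\theta)/2$ multiplies relative entropy by at most $\theta^2$ [AG76]. Let $\mathsf E$ be the channel that keeps its input with probability $1/3$ and otherwise erases it. The following comparison is known [PW17], and we include its proof.

**Lemma 2.2.** Suppose channels $\mathsf W_1,\dots,\mathsf W_n$ on input alphabet $\{\pm1\}$ each multiply relative entropy by at most $1/3$. For any two distributions on $\{\pm1\}^n$, their relative entropy after $\bigotimes_i\mathsf W_i$ is at most their relative entropy after $\mathsf E^{\otimes n}$.

*Proof.* Replace the channels one at a time. Let $v_i$ be the $i$th input and $Z$ the tuple of outputs at the other positions. For input laws $P,Q$, the chain rule expresses the output relative entropy as
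$$D(P_Z\|Q_Z)+\mathbb E_{Z\sim P_Z}D\big(P_{v_i|Z}\mathsf W_i\,\big\|\,Q_{v_i|Z}\mathsf W_i\big).$$
Since $\mathsf E$ multiplies relative entropy by exactly $1/3$, replacing $\mathsf W_i$ by $\mathsf E$ cannot decrease this expression. $\square$

### 2.2 Pauli Measurements

The set $K$ is the union of three orthonormal bases. Letters from different bases have inner product of modulus $1/\sqrt2$. A *random Pauli measurement* chooses one of these bases independently and uniformly for each qubit. Its *record* is the string $r\in K^n$ in which $r_i$ is orthogonal to the state observed on qubit $i$. We write $P$ for the distribution of records on input $\rho$.

**Definition 2.3.** Given records $r^1,\dots,r^M$ and $\alpha>0$, a set $B\subseteq[M]$ is an *$\alpha$-witness* for $x\in K^n$ if $|B|\ge\alpha M$ and, for every position $i$:

- no $t\in B$ has $r_i^t=x_i$;
- for each $a\ne x_i$, at least $|B|/64$ indices $t\in B$ have $r_i^t=a$.

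## 3 Algorithm and Analysis

The decoder maintains a collection of nodes. A node consists of a prefix, nonnegative integer weights $w_1,\dots,w_M$, and a positive integer $\Lambda$. Its total weight and its *score* are
$$W=\sum_tw_t,\qquad \sigma=\frac{(W/M)^{64}}{\Lambda}.$$

> **Algorithm 1: Witness decoding**
>
> **Input:** Records $r^1,\dots,r^M$ and $0<\alpha\le1$.
>
> **Output:** A list containing every string that has an $\alpha$-witness.
>
> Start with the empty prefix, all $w_t=1$, and $\Lambda=1$. For $i=1,\dots,n$, replace each node by its children as follows.
>
> 1. Compute $W_b=\sum_{t:\,r_i^t=b}w_t$ for each $b\in K$. Choose a letter $a$ minimizing $W_a$.
> 2. Create a child that appends $a$ and sets $w_t=0$ whenever $r_i^t=a$.
> 3. If $W_a>0$, let $\lambda=\lfloor W/(64W_a)\rfloor$, and reset $\lambda$ to $1$ if $\lambda<4$. For each $b\ne a$, create a child that appends $b$, sets $w_t=0$ whenever $r_i^t=b$, multiplies $w_t$ by $\lambda$ whenever $r_i^t=a$, and multiplies $\Lambda$ by $\lambda$.
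> 4. Discard every child with score less than $\alpha^{64}$.
>
> Return the surviving strings of length $n$.

Each child starts from its own copy of the parent's data. Step 3 is skipped entirely when $W_a=0$.

### 3.1 Correctness

We first construct a distribution on records whose samples form a witness. This is where optimality is used.

**Lemma 3.1.** Suppose $F(x)=\mathrm{OPT}\ge\tau$. There is a distribution $\mu$ on $K^n$ such that:

1. $\mu(r)\le16P(r)/\tau$ for every $r$;
2. $\mu(r_i=x_i)=0$ for every $i$;
3. $\mu(r_i=a)\ge1/60$ for every $i$ and every $a\ne x_i$.

*Proof.* Let $\mathcal M$ be the compact convex set of distributions satisfying the first two conditions. Let $y$ be a probability distribution on the pairs $(i,a)$ with $a\ne x_i$. We will find $\mu\in\mathcal M$ with
$$\mathbb E_{r\sim\mu}\sum_iy(i,r_i)\ge\frac1{60}.\tag{1}$$
In particular, $\mathcal M$ is nonempty. The minimax theorem then gives a single $\mu\in\mathcal M$ satisfying (1) for all $y$, which is the third condition.

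Fix measurement bases $\mathcal B_1,\dots,\mathcal B_n$. Choose $a_i\in\mathcal B_i\setminus\{x_i\}$ to maximize $y(i,a_i)$, and call this value $y_i$. Let $T=\{i:x_i\notin\mathcal B_i\}$, ordered by decreasing $y_i$. A record determines a binary word $z$, indexed by $T$ in this order, whose bit at $i$ is $1$ exactly when $r_i=a_i$.

Call a record *good* if the observed state is $x_i$ at every $i\notin T$ and $z$ has no prefix in $U_{10}$. A good record has $r_i\ne x_i$ everywhere and $r_i=a_i$ outside $T$. By Lemma 2.1(2), it satisfies
$$\sum_iy(i,r_i)\ge\frac1{10}\sum_iy_i.\tag{2}$$

Let $\Pi$ project onto the good outcomes, and let $\Pi_u$ project onto the outcomes for which $z$ begins with $u$. The state $|x\rangle$ already satisfies the condition outside $T$, and $U_{10}$ is prefix-free. Therefore
$$\Pi|x\rangle=|x\rangle-\sum_{u\in U_{10},\ |u|\le|T|}\Pi_u|x\rangle.$$
The operator $\Pi_u$ projects $|u|$ qubits onto letters from bases that do not contain the corresponding $x_i$. Thus $\Pi_u|x\rangle$ is, up to phase, $2^{-|u|/2}$ times a stabilizer product state. It follows that
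$$\|\sqrt\rho\,\Pi_u|x\rangle\|\le2^{-|u|/2}\sqrt{\mathrm{OPT}}.$$
Since $(1+(3/4)^{10})/\sqrt2<3/4$, Lemma 2.1(1) gives $\sum_{u\in U_{10}}2^{-|u|/2}\le3/4$. As $\|\sqrt\rho\,|x\rangle\|=\sqrt{\mathrm{OPT}}$, the triangle inequality yields
$$\mathrm{tr}(\Pi\rho)\ge\|\sqrt\rho\,\Pi|x\rangle\|^2\ge\left(1-\frac34\right)^2\mathrm{OPT}\ge\frac\tau{16}.\tag{3}$$

Now define $\mu$ by choosing the bases uniformly and then conditioning the record on being good. Inequality (3) holds for every choice of bases, so $\mu\in\mathcal M$. Each basis has two letters and probability $1/3$, so $\mathbb E\,y_i\ge\frac16\sum_{a\ne x_i}y(i,a)$. Averaging (2) proves (1). $\square$

**Lemma 3.2.** Suppose $F(x)=\mathrm{OPT}\ge\tau$. For a sufficiently large absolute constant $C$, any $M\ge C\log(2n/\delta)/\tau$ independent records contain a $(\tau/32)$-witness for $x$ with probability at least $1-\delta$.

*Proof.* For the analysis only, independently mark each sampled record $r$ with probability $\tau\mu(r)/(16P(r))\le1$. Let $B$ be the set of marked indices. Each index is marked with probability $\tau/16$. A Chernoff bound gives $|B|\ge\tau M/32$ except with probability $e^{-\tau M/128}$.

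Conditioned on $B$, the marked records are independent samples from $\mu$. None excludes a letter of $x$. Each of the other $5n$ pairs $(i,a)$ is excluded with probability at least $1/60$, so its empirical frequency is below $1/64$ with probability $e^{-\Omega(|B|)}$. A union bound finishes the proof. $\square$

The remaining analysis of Algorithm 1 holds for arbitrary records.

**Lemma 3.3.** Algorithm 1 outputs every string that has an $\alpha$-witness.

*Proof.* Let $B$ be an $\alpha$-witness for $x$. We show by induction that each prefix of $x$ has a surviving node with
$$\prod_{t\in B}w_t\ge\Lambda^{|B|/64}.\tag{4}$$
This holds at the root. Consider position $i$, and let $a$ be the letter chosen in Step 1.

If $a=x_i$, Step 2 changes neither $\Lambda$ nor the weights on $B$. If $a\ne x_i$, at least $|B|/64$ members of $B$ exclude $a$. Their weights are positive by (4), so $W_a>0$ and Step 3 creates the child for $x_i$. This child zeroes no weight on $B$ and multiplies at least $|B|/64$ of those weights by $\lambda$. In both cases (4) is preserved.

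By the AM–GM inequality, (4) implies $W\ge|B|\Lambda^{1/64}$. The child's score is therefore at least $\alpha^{64}$, and it survives Step 4. $\square$

### 3.2 Time Complexity

The number of nodes is controlled by the eighth power of the score.

**Lemma 3.4.** If a node has score $\sigma$ and its children have scores $\sigma_b$, then $\sum_b\sigma_b^8\le\sigma^8$.

*Proof.* Put $\eta=W_a/W$. If $\eta=0$, there is one child and its score is $\sigma$.

If $\eta>1/256$, then $\lambda=1$. By minimality of $W_a$, every child has total weight at most $(1-\eta)W$. Hence
$$\sum_b(\sigma_b/\sigma)^8\le6e^{-512\eta}\le6e^{-2}<1.$$

Otherwise $\lambda\ge4$ and $1/(\lambda+1)<64\eta\le1/\lambda$. The child for $a$ satisfies
$$(\sigma_a/\sigma)^8\le e^{-8/(\lambda+1)}\le\frac{\lambda+1}{\lambda+9}\le1-\frac1\lambda.$$
Each other child has total weight at most $(1+\lambda\eta)W\le(1+1/64)W$, so
$$\sigma_b/\sigma\le e/\lambda.\tag{5}$$
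These five children contribute at most $5(e/\lambda)^8\le1/\lambda$, because $5e^8<4^7$. $\square$

*Proof of Theorem 1.4.* Run Algorithm 1 with $\alpha=\tau/32$. Lemmas 3.2 and 3.3 give correctness. By Lemma 3.4, the values $\sigma^8$ at any depth sum to at most one. Each survivor contributes at least $\alpha^{512}$, so there are at most $\alpha^{-512}$ survivors per depth.

With prefixes stored through parent pointers, processing a node takes $O(M)$ arithmetic operations. It remains to bound the size of the integers. Scores never increase along a branch. By (5), a step with multiplier $\lambda\ge4$ scales the score by at most $e/\lambda\le\lambda^{-1/4}$. Thus $\sigma\le\Lambda^{-1/4}$, and every survivor has $w_t\le\Lambda\le\alpha^{-256}$. All integers consequently have $O(\log(M/\alpha))$ bits. $\square$

### 3.3 Choosing from the List

We begin with single-qubit measurements. The next lemma is an explicit form of lossy population recovery [MS13, DOS17, PSW17].

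**Lemma 3.5.** Given $x\in K^n$ and one record, one can compute in time $\widetilde O(n)$ a random variable $Y$ with $|Y|\le4/\varepsilon$ and $|\mathbb EY-F(x)|\le\varepsilon/3$.

*Proof.* Imagine measuring each qubit in the basis containing $x_i$. Let $J$ count the outcomes that differ from $x_i$, and put $G(u)=\mathbb E\,u^J$. This polynomial satisfies $G(0)=F(x)$ and $|G|\le1$ on the unit disc.

For the actual record, let $j=|\{i:r_i=x_i\}|$. Only qubits measured in the basis of $x_i$ contribute, and their joint outcome distribution is unaffected by the other measurements. So $j$ has the distribution of $\mathrm{Bin}(J,1/3)$, and
$$\mathbb E\,z^j=G\big((2+z)/3\big).$$

Set $L=\log(4/\varepsilon)$. Draw $\omega\in\mathbb R$ with density $1/(\pi(1+\omega^2))$, put $\zeta=2+\mathrm i\omega$, and define
$$Y=\operatorname{Re}\left[\frac{(1+\omega^2)e^{L(\zeta-1)}}{\zeta^2-1}\left(\frac{\zeta-5}{\zeta+1}\right)^j\right].$$
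We have $|\zeta-5|=|\zeta+1|$ and $|\zeta^2-1|\ge1+\omega^2$. Hence $|Y|\le e^L$.

The function $H(\zeta)=G((\zeta-1)/(\zeta+1))$ is analytic and bounded by one on $\operatorname{Re}\zeta\ge0$. For $c\in\{0,2\}$, let
$$I_c=\frac1{2\pi\mathrm i}\int_{c-\mathrm i\infty}^{c+\mathrm i\infty}\frac{2H(\zeta)e^{L(\zeta-1)}}{\zeta^2-1}\,d\zeta.$$
Averaging first over $j$ gives $\mathbb EY=\operatorname{Re}I_2$. Between the two lines, the integrand decays quadratically and its only possible pole is at $1$. Therefore $I_2-I_0=H(1)=F(x)$. Finally,
$$|I_0|\le\frac{e^{-L}}\pi\int_{\mathbb R}\frac{d\omega}{1+\omega^2}=\frac\varepsilon4.$$
Truncating $\omega$ at $\mathrm{poly}(1/\varepsilon)$ and using $O(\log(n/\varepsilon))$ bits of precision changes the mean by at most $\varepsilon/12$. $\square$

Entangling the qubits within a copy gives an estimator with constant variance. We use the shallow shadows of [SHH24] and check that they can be evaluated in near-linear time.

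**Lemma 3.6.** There is a random single-copy Clifford measurement, independent of $x$, from which one can compute $Y$ with $|\mathbb EY-F(x)|\le\varepsilon/4$ and $\operatorname{Var}Y\le7$. The measurement and the computation take time $\widetilde O(n)$.

*Proof.* We use the following case of [SHH24, Theorem 1]. Let $U$ be a two-layer brickwork circuit of independent uniform Cliffords on $2\xi$ qubits, where $\xi\ge\log_2(9n/\eta)$. For $k\le3$ and $A\succeq0$, the operator $\mathbb E\,U^{\otimes k}A(U^\dagger)^{\otimes k}$ lies between $1-\eta$ and $1+\eta$ times its Haar average.

Take $\eta=\varepsilon/8$ and $\xi=O(\log(n/\varepsilon))$, padding $\rho$ and $x$ with zeros to fill the blocks. Apply $U$ and measure in the computational basis, obtaining $b$. Set
$$Z=(2^n+1)|\langle b|U|x\rangle|^2,\qquad Y=Z-1.$$
For Haar-random $U$, the second and third moments of a random unit vector give
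$$\mathbb EZ=1+F(x),\qquad \mathbb EZ^2=\frac{2^n+1}{2^n+2}\,(2+4F(x))\le6.$$
For our circuit, both quantities change by a factor in $[1-\eta,1+\eta]$. This proves the bias and variance bounds.

To compute $Z$, sweep through the circuit from left to right. Introduce the next first-layer block, apply the available second-layer gate, project its outputs onto the corresponding bits of $b$, and discard them. At all times we hold a scalar multiple of a stabilizer state on $O(\xi)$ qubits. Each step takes $\mathrm{poly}(\xi)$ time by tableau simulation [AG04]. $\square$

*Proof of Theorem 1.2(a) and (b).* Apply Theorem 1.4 with $\delta=0.01$ to obtain a list of size $m$, where $\log(2m)=O(\log(2/\tau))$. Here and below, replace an empty list by $\{0^n\}$.

For (a), take an independent batch of $O(\log(2/\tau)/\varepsilon^4)$ records and use Lemma 3.5 with Hoeffding's inequality. For (b), take $O(\log(2/\tau)/\varepsilon^2)$ measurements from Lemma 3.6 and use medians of means. With probability at least $0.99$, every fidelity on the list is estimated within $\varepsilon/2$. Return the string with the largest estimate.

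No measurement depends on the list, so all measurements can be fixed in advance. The second stage costs $\widetilde O(nm)$ time per copy. $\square$

To remove the factor $\log(2/\tau)$, we use the fact that a long list is needed only when all fidelities are small. Small probabilities are cheaper to compare. The next lemma combines this observation with the methods of [HLM17, Aar18].

**Lemma 3.7.** Let $\mathcal L$ be a list of $m\ge1$ strings and let $0<\varepsilon\le f\le1$. There is a procedure that returns a member of $\mathcal L$ using $O(f\log^5(2m)/\varepsilon^2)$ copies and $\widetilde O(nm^2)$ time per copy. If $F_{\mathcal L}:=\max_{x\in\mathcal L}F(x)\le2f$, its output has fidelity at least $F_{\mathcal L}-\varepsilon/2$ with probability at least $0.99$.

*Proof.* Assume $F_{\mathcal L}\le2f$. The resource bounds will not depend on this assumption.

*A gap test.* Given a sublist, a threshold $v$, and a gap $0<g\le2f$, we distinguish "some $F(x)\ge v$" from "all $F(x)\le v-g$."

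Let $E_x$ be the projector on $t$ copies for the event that at least $(v-g/2)t$ of them pass the test $|x\rangle\langle x|$. Put $\delta_0=1/(128m)$ and $\varrho=\rho^{\otimes t}$. By Bernstein's inequality, $t=O(f\log(2m)/g^2)$ ensures that $\mathrm{tr}(E_x\varrho)\ge1-\delta_0$ when $F(x)\ge v$, and that $\mathrm{tr}(E_x\varrho)\le\delta_0$ when $F(x)\le v-g$.

Let $A$ be the average of $E_x$ over the sublist. Repeat the following $R=16m$ times on the same $t$ copies:

1. Prepare a uniform superposition of indices into the sublist.
2. Measure $E_x$ controlled on the index, and accept if it holds.
3. Test whether the index register is still in uniform superposition, and accept if it is not.

Reject if no round accepts. A round that does not accept applies $I-A$, so the rejection probability is $\|(I-A)^R\sqrt\varrho\|_2^2$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

In the negative case, this probability is at least $1-2R\,\mathrm{tr}(A\varrho)\ge3/4$. In the positive case, choose $x$ with $F(x)\ge v$. Since $E_x\preceq mA$,
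$$\|(I-A)^RE_x\|^2\le m\max_{0\le s\le1}s(1-s)^{2R}\le\frac1{32}.$$
The rejection probability is then at most $(\sqrt{1/32}+\sqrt{\delta_0})^2<1/4$. The test takes time $\widetilde O(nm^2t)$, and majority voting over fresh copies reduces its error.

*Searching for the maximum.* Maintain an interval $[a,a+w]$ containing $F_{\mathcal L}$, together with a string of fidelity at least $a$. Start with $[0,2f]$ and any member of $\mathcal L$.

In one stage, put $\ell=\lceil\log_2m\rceil$ and $g=w/(3(\ell+1))$, and test the whole list at $v=a+2w/3$. If the test rejects, replace the interval by $[a,a+2w/3]$.

If it accepts, some fidelity is at least $v-g$, and we repeatedly halve the list. When the current sublist is known to contain a fidelity at least $v'$, test its first half at $v'$. Keep that half on acceptance and the other half on rejection. The retained half contains a fidelity at least $v'-g$. After at most $\ell$ halvings we have a string of fidelity at least $a+w/3$, and the interval becomes $[a+w/3,a+w]$.

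Stop once $w\le\varepsilon/2$. The $k$th stage from the end has $w\ge(3/2)^{k-1}\varepsilon/2$. Repeat each of its tests $O(k+\log(\ell+1))$ times, so that the stage fails with probability at most $2^{-k}/100$. That stage uses $O(kf\log^5(2m)/w^2)$ copies. Summing over $k$ proves the lemma. $\square$

*Proof of Theorem 1.2(c).* Let $f$ range over the values $\tau,2\tau,4\tau,\dots$ that are at most one. One of them, $f^*$, satisfies $f^*\le\mathrm{OPT}\le2f^*$.

Take one batch of $O(\log n/\tau)$ records. For each $f$, run Algorithm 1 on this batch with $\alpha=f/32$, and apply Lemma 3.7 to its output to obtain $x_f$. With probability at least $0.98$, we have $F(x_{f^*})\ge\mathrm{OPT}-\varepsilon/2$.

Next, test $O(f\log(2/f)/\varepsilon^2)$ fresh copies against $x_f$. Let $s_f$ be the smaller of $2f$ and the observed acceptance rate. Except with probability $f/100$,
$$|s_f-\min\{F(x_f),2f\}|\le\varepsilon/4.$$
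For $F(x_f)\le3f$, this is Bernstein's inequality. For larger fidelities it follows by stochastic domination from the case $3f$. Since $\sum_ff\le2$, these bounds hold simultaneously with probability at least $0.98$.

Return the $x_f$ with the largest $s_f$. Its fidelity is at least
$$s_{f^*}-\varepsilon/4\ge F(x_{f^*})-\varepsilon/2\ge\mathrm{OPT}-\varepsilon.$$
The list for $f$ has size at most $(32/f)^{512}$. The total number of copies is therefore
$$O\left(\frac{\log n}\tau+\frac1{\varepsilon^2}\sum_ff\log^5(2/f)\right)=O\left(\frac{\log n}\tau+\frac1{\varepsilon^2}\right),$$
because the values of $f$ form a geometric sequence. The time bound follows from Theorem 1.4 and Lemma 3.7. $\square$

## 4 Lower Bounds

We will twice use the following observation. Suppose the top eigenvector of $\rho$ is a stabilizer product state and the top eigenvalue exceeds all others by at least $3\varepsilon$. Then every acceptable output has squared overlap at least $2/3$ with that eigenvector.

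### 4.1 Arbitrary Measurements

*Proof of Theorem 1.3(1).* First take
$$\rho_\pm=\operatorname{diag}(1/2\pm2\varepsilon,\ 1/2\mp2\varepsilon)\otimes|0^{n-1}\rangle\langle0^{n-1}|.$$
An acceptable output identifies the sign. These commuting states have relative entropy $O(\varepsilon^2)$, so Pinsker's inequality gives a lower bound of $\Omega(1/\varepsilon^2)$ copies.

For the other term, draw $x$ uniformly from $\{0,+\}^n$ and let $\rho=\tau|x\rangle\langle x|+(1-\tau)I/2^n$. An acceptable output has squared overlap at least $7/8$ with $|x\rangle$. The squared overlaps of any state with two distinct candidates sum to at most $1+1/\sqrt2<7/4$. Thus an acceptable output determines $x$.

We can simulate $M$ copies of $\rho$ using $\mathrm{Bin}(M,\tau)$ copies of $|x\rangle$. By Markov's inequality, $N=\lfloor6\tau M\rfloor$ copies suffice except with probability $1/6$. A learner therefore lets us identify $x$ from $N$ copies of $|x\rangle$ with probability at least $1/2$.

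Let $Q_0=|0\rangle\langle0|^{\otimes N}$ and $Q_+=|+\rangle\langle+|^{\otimes N}$. The operator $Q=(Q_0+Q_++|Q_0-Q_+|)/2$ dominates both and has trace $1+\sqrt{1-2^{-N}}$. After regrouping the qubits, every candidate state is dominated by $Q^{\otimes n}$. The success probability of any measurement is thus at most
$$2^{-n}(\mathrm{tr}\,Q)^n\le\exp(-n2^{-N-2}).$$
It follows that $6\tau M\ge N\ge\log_2n-2$. $\square$

### 4.2 Nonadaptive Single-Qubit Measurements

We construct two distributions that are hard to distinguish under erasures, following the analytic approach of [DOS17, PSW17]. We then hide them in a random Pauli basis. This makes every fixed single-qubit measurement at most as informative as the erasure channel.

**Lemma 4.1.** For sufficiently small $\varepsilon$ and $n\ge3\log^3(1/\varepsilon)$, there are distributions $\nu_+,\nu_-$ on $\{\pm1\}^n$ such that:

1. under $\nu_s$, the constant string $s^n$ has probability at least $1/3$, exceeding that of every other string by at least $3\varepsilon$;
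2. $D(\nu_+\mathsf E^{\otimes n}\,\|\,\nu_-\mathsf E^{\otimes n})=O(\varepsilon^4\log^3(1/\varepsilon))$.

*Proof.* Define $L$ by $Le^L=1/(21\varepsilon)$. Then $L$ is large, $L\le\log(1/\varepsilon)$, and $n\ge3L^3$. Put $\beta=1-1/L$ and
$$\Phi(u)=\exp\left(-L\frac{1+u}{1-u}\right)=\sum_{J\ge0}c_Ju^J.$$
The coefficients are real and $c_0=e^{-L}$. Since $|\Phi|\le1$ on the open unit disc, $|c_J|\le1$.

Define $\nu_s$ as follows. With probability $2/3$, output a uniformly random constant string. Otherwise draw $g\in\{\pm1\}$ and $J\ge0$ with joint probability
$$\tfrac12(1-\beta)\beta^J(1+sgc_J/2).$$
Choose $J$ positions uniformly with replacement. Output $-g$ at the chosen positions and $g$ elsewhere.

The probability of $g^n$ is $\frac13+\frac1{6L}(1+sge^{-L}/2)$, plus a term in $[0,\beta^n]$ for the event that every position is chosen. The nonconstant strings have total mass at most $\frac13-\frac1{3L}$. Hence $s^n$ leads by at least
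$$\frac{e^{-L}}{6L}-e^{-3L^2}\ge\frac{e^{-L}}{7L}=3\varepsilon.$$

For the second claim, condition on which branch of the construction is used and on the set $S$ of unerased positions. Neither depends on $s$, and the first branch contributes zero. Put $p=1/3+1/L$. The event $|S|>pn$ has probability at most $e^{-2n/L^2}\le e^{-6L}$. On this event the relative entropy is at most $\log3$, because all likelihood ratios are at most three.

Suppose $|S|\le pn$. The observation can be generated, without knowing $s$, from $g$ and the number of draws landing in $S$. That number is $\mathrm{Bin}(J,|S|/n)$, which can be obtained by further thinning $j\sim\mathrm{Bin}(J,p)$. It therefore suffices to bound the relative entropy $D_0$ between the two laws of $(g,j)$.

These laws are $(b_j+sgd_j)/2$, where $|d_j|\le b_j/2$ and
$$b_j=(1-\kappa)\kappa^j,\qquad\kappa=\frac{\beta p}{1-\beta+\beta p},\qquad\sum_jd_jz^j=\frac{1-\beta}2\,\Phi\big(\beta(1-p+pz)\big).$$

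Let $R=\kappa^{-1/2}$, so $R\le1+(1-\beta)/(2\beta p)$. As $z$ ranges over $|z|=R$, the point $u=\beta(1-p+pz)$ traces a circle centered on the real axis. Its rightmost point is at most $\beta+(1-\beta)/2<1$. Its leftmost point is at least
$$\beta(1-2p)-\frac1{2L}\ge u_0:=\frac13-\frac3L.$$
So the circle lies in the disc with diameter $[u_0,1]$. On that disc,
$$\operatorname{Re}\frac{1+u}{1-u}\ge\frac{1+u_0}{1-u_0}\ge2-\frac{14}L,$$
where the last step uses convexity and the tangent line at $1/3$. Thus $|\Phi(u)|\le e^{14-2L}$ on the circle.

Parseval's identity on $|z|=R$, together with $1-\kappa\ge1-\beta$, now gives
$$D_0=\sum_jd_j\log\frac{b_j+d_j}{b_j-d_j}\le4\sum_j\frac{d_j^2}{b_j}=\frac4{1-\kappa}\sum_jd_j^2R^{2j}\le\frac{e^{28-4L}}L.$$
Since $e^{-4L}/L=(21\varepsilon)^4L^3$, the claim follows. $\square$

*Proof of Theorem 1.3(2).* Draw $a\in K^n$ uniformly. For $v\in\{\pm1\}^n$, prepare qubit $i$ in the state $a_i$ if $v_i=1$, and in the orthogonal state otherwise. Let $\rho_{s,a}$ be the mixture of these states over $v\sim\nu_s$. By Lemma 4.1(1), it satisfies the promise, and an acceptable output together with $a$ determines $s$.

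Condition on the learner's randomness, which fixes its measurements. Consider one qubit of one copy. Write its POVM elements as $\pi_o(I+\vec m_o\cdot\vec\sigma)$, where $\vec\sigma$ is the vector of Pauli matrices, $\|\vec m_o\|\le1$, and $\sum_o\pi_o=1$. Continuous outcomes are handled by replacing sums with integrals. Write the Bloch vector of $a_i$ as $\chi e_k$, with $\chi\in\{\pm1\}$ and $k\in\{1,2,3\}$.

The channel $v_i\mapsto(a_i,o)$ has transition probabilities
$$\frac{\pi_o}3\cdot\frac{1+\chi v_im_{o,k}}2.$$
It reveals a pair $(k,o)$ that is independent of $v_i$, followed by the output of a binary symmetric channel with correlation $m_{o,k}$. It therefore multiplies relative entropy by at most
$$\sum_{o,k}\frac{\pi_o}3m_{o,k}^2\le\frac13.$$

Let $O_t$ be the full outcome on copy $t$. By Lemmas 2.2 and 4.1, the two laws of $(a,O_t)$ have relative entropy $O(\varepsilon^4\log^3(1/\varepsilon))$. The outcomes on different copies are independent given $(a,s)$, and the law of $a$ does not depend on $s$. Hence the relative entropy for $(a,O_1,\dots,O_M)$ is the sum of these $M$ quantities. By Pinsker's inequality, this sum must be $\Omega(1)$ to identify $s$ with probability $2/3$. $\square$

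## 5 Discussion and Open Problems

What is the best exponent of $1/\tau$ in the runtime? Our decoder reweights only one letter per position, and our analysis gives up several constant factors. A much smaller exponent would be needed for a useful worst-case guarantee on experimental data.

Two questions about measurements remain. Is the factor $\log(2/\tau)$ in Theorem 1.2(b) necessary for single-copy learners? Can *adaptive* single-qubit measurements reach the unrestricted rate for all $\tau$?

Finally, the decoder relies on exactly one letter being correct at each position. It would be interesting to find a replacement for this property in entangled classes, such as stabilizer states with local generators.

## Appendix A: Agnostic Tomography of Discrete Product States

Now let $K$ be any fixed finite set of distinct pure qudit states, and put $S=\max\{|K|,3\}$. We assume that each test $\{|a\rangle\langle a|,\ I-|a\rangle\langle a|\}$ with $a\in K$ can be implemented coherently at constant cost. Constants and exponents may depend on $K$.

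Replace the random Pauli measurement as follows. Independently at each position, select at most one letter, each with probability $1/S$, and test it. Set $r_i=a$ if a test of $a$ fails, and leave $r_i$ blank otherwise.

**Theorem A.1.** With these measurements, Theorem 1.4 holds for $K^n$ with list size $(2/\tau)^{O(1)}$ and time $\widetilde O(nM)\tau^{-O(1)}$. Theorem 1.2(c) holds as stated, and Theorem 1.2(a) holds with $\varepsilon^{-2(S-1)}$ in place of $\varepsilon^{-4}$.

*Proof.* Choose $\gamma\in(0,1)$ with $|\langle a|b\rangle|\le\gamma$ for all distinct letters. Put $\theta=(1+\gamma)/2$, and choose an integer $q$ with $\gamma+2\theta^q\le\theta$.

*Witnesses.* In the proof of Lemma 3.1, fix the tests. Let $T$ be the set of positions testing a letter $a_i\ne x_i$, ordered by decreasing $y(i,a_i)$, and let $z$ be their failure bits. Call an outcome good if every test of a letter $x_i$ at position $i$ passes and $z$ has no prefix in $U_q$.

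At $i\in T$, the two projections of $|x_i\rangle$ are
$$\langle a_i|x_i\rangle|a_i\rangle\qquad\text{and}\qquad|x_i\rangle-\langle a_i|x_i\rangle|a_i\rangle.$$
Hence $\Pi_u|x\rangle$ is a combination of states in $K^n$ whose coefficients have absolute sum at most $\gamma^{|u|_0}2^{|u|_1}$. By Lemma 2.1(1), inequality (3) becomes $\mathrm{tr}(\Pi\rho)\ge(1-\theta)^2\tau$. Also, $\mathbb E\sum_{i\in T}y(i,a_i)=1/S$.

The minimax argument now gives $\mu\le P/((1-\theta)^2\tau)$ that never excludes a letter of $x$ and excludes each other letter with probability at least $1/(qS)$. The marking argument in Lemma 3.2 gives an $\alpha$-witness with $\alpha=(1-\theta)^2\tau/2$, where $h=2qS$ replaces $64$ in Definition 2.3.

*Decoding.* Replace $64$ by $h$ in the score and in Algorithm 1. Blank entries leave weights unchanged. The proof of Lemma 3.3 is the same. Lemma 3.4 holds with exponent $p=8+\lceil4\log S\rceil$ in place of $8$, since
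$$Se^{-p/4}\le1\qquad\text{and}\qquad S(e/\lambda)^p\le(e/\lambda)^8\le1/\lambda\quad(\lambda\ge4).$$
There are thus at most $\alpha^{-hp}$ survivors per depth, and each has $\Lambda\le\alpha^{-4h}$.

*Selection.* Lemma 3.7 and the proof of Theorem 1.2(c) need only a polynomial list bound and coherent tests of product states, so they still apply. In Lemma 3.5, the observed count is now distributed as $\mathrm{Bin}(J,1/S)$. Take $\zeta=S-1+\mathrm i\omega$ and replace $(\zeta-5)/(\zeta+1)$ by $(\zeta+1-2S)/(\zeta+1)$, which again has modulus one. The same contour shift gives the same bias, and $|Y|\le(4/\varepsilon)^{S-2}$. Hoeffding's inequality then requires $O(\log(2/\tau)\,\varepsilon^{-2(S-1)})$ records. $\square$
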